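# CrossAudit: Accuracy-Guaranteed Model Selection for Drifting Camera Groups Without Finding the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A video analytics system learns how well its cheap models work only when it *audits* a frame with an expensive reference model. We study how many audits $N$ cameras need over $T$ rounds when conditions drift and the camera groups are unknown. The losses of the $M$ models form an arbitrary array fixed in advance. The benchmark is the best partition into $g$ groups in hindsight, with each group following its best policy. We introduce *CrossAudit*, a polynomial-time scheduler that competes with this benchmark in expectation and never estimates a partition. It has three guarantees.

1. Given an online learner for the policy class with regret $\sqrt{Dt}$ after $t$ updates, and $T\ge 9D/\varepsilon^2$, average regret $\varepsilon$ takes $O((gMD+NM^2\log N)/\varepsilon^4)$ audits. The cost of an additional camera depends on neither $g$ nor $D$.
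2. If some grouping meets every camera's accuracy target in each of sufficiently many such epochs, a reweighted version meets all the targets over the whole run, up to $2\varepsilon$.
3. If the best model may change in every round and audit results can be shared within a round, $kT+Ns$ audits give average regret $O(\sqrt{Mg/k}+(M^2\log N/s)^{1/4})$ for any $k\le N$ and $s\le T$.

For fixed $M$, the audit cost of the first term in (3) is optimal. Under the bipartite planted clique conjecture, no polynomial-time scheduler improves the exponent $1/4$, although exponential time achieves $1/2$.

## 1 Introduction

No single lightweight visual model works in all weather, in all lighting and from all perspectives. Video analytics systems therefore keep several models and choose among them online. They also share what they learn between cameras. Chameleon [2] profiles a leader camera and passes the result to similar cameras. AxiomVision [1] learns the groups online and proves a regret bound. Three challenges stand between these designs and a guarantee under drift.

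The **first challenge** is that *feedback is expensive*. The analysis in [1] receives a payoff after every model call, whereas its experiments measure accuracy by periodically running a large detector. Those runs must be repeated as conditions change. If cameras learn separately, their cost is the number of cameras times the amount of drift.

The **second challenge** is that *the groups may be impossible to identify*. The bound in [1] assumes that each camera has a fixed parameter, that parameters agree within groups and are separated between groups, and that every camera collects enough data to estimate its own. Under drift, a camera may receive far fewer audits than there are changes in its best model. Cameras that benefit from a common policy may also disagree on many frames.

The **third challenge** is *computation*. Exponential weights over all groupings needs few audits, but takes exponential time. The polynomial-time methods we know either pay for every pair of a camera and a group, or lose a constant factor in the error.

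This paper shows that a scheduler can obtain the benefit of the best grouping without searching for it. Every camera forecasts the losses of the models and keeps its forecast errors uncorrelated with the forecasts of the other cameras. A random set of leaders is audited more often. These pairwise conditions turn out to control the average error of every large set of cameras. Our contributions are as follows.

**C1, Additive Audit Cost.** Any online learner for a policy class can be turned into a scheduler that pays for learning a policy once per group, up to factors polynomial in $M$ and $1/\varepsilon$ (Theorem 1). The horizon need only be long enough for that learner itself to reach error $\varepsilon/3$. We assume no stationarity, separation or independence.

**C2, A Guarantee for Every Camera.** When some grouping meets all accuracy targets in each epoch, we meet them approximately over the whole run (Theorem 2). This includes cameras that form a group alone. The grouping may change between epochs, as it does when perspectives are adjusted.

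**C3, The Polynomial-Time Limit.** For unrestricted drift, with audits shared within a round and $M$ fixed, we obtain the optimal audit cost per group (Theorems 3 and 4). We also determine the best exponent in the per-camera term that holds at all horizons in polynomial time, assuming the bipartite planted clique conjecture (Theorem 5).

## 2 Background and Motivation

We first review earlier work and then give an example on which the usual ways of sharing fail.

### 2.1 Related Work

Clustering of bandits [3], on which [1] builds, assumes fixed reward parameters. So does recent work on context-lumpable bandits [4]. Label-efficient prediction [5] treats costly feedback on one stream, and [6, 7] study the labels needed to compare fixed models.

In adversarial multitask learning, Koolen, Adamskiy and Warmuth [8] and Herbster, Pasteris and Tse [9] obtain additive bounds in time proportional to the number of policies. That number is exponential when policies switch over time. Matrix and kernel relaxations [9, 10] run in polynomial time, but their bounds contain the product $gN$. Interactive recommendation [11] and collaborative learning with different labeling functions [12] guarantee a constant multiple of a benchmark error. Kong et al. [13] combine heavily and lightly sampled tasks in a stochastic linear model.

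Several of our tools are borrowed. Algorithm 1 is a form of defensive forecasting [14]. It combines a learner over tests with an expected variational inequality [15], as in [16]. Testing forecasters against one another appears in [17, 18], and testing a forecast on the action it induces appears in [19]. The reweighting in Theorem 2 comes from collaborative PAC learning [20]. The new step is to show that pairwise tests and a random sample of leaders transfer a guarantee to arbitrary sets of cameras, even though each camera forecasts a *different* loss sequence.

Our hardness proof follows reductions for sparse principal components and submatrix detection [21, 22, 23]. It hides one planted group among simulated ones, in the manner of [24].

### 2.2 Motivating Example

Take two models, exactly one of which is correct on each frame. In every round, each group receives a fresh random preferred model. On each camera of the group, that model is correct independently with probability $3/4$. The group policy therefore has error $1/4$.

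**Failure of Per-Camera Averages.** Both models have long-run error $1/2$ on every camera. Clustering these averages reveals nothing.

**Failure of Following One Leader.** A camera that copies the correct model of one audited camera has error $2\cdot\frac14\cdot\frac34=\frac38$, even if the two are in the same group.

A vote among several leaders from the right group would work. On arbitrary data, reaching excess error $\varepsilon$ can take about $\varepsilon^{-2}$ such leaders, and trying all sets of that size takes time exponential in $\varepsilon^{-2}$. CrossAudit avoids this enumeration.

## 3 Model and Problem Formulation

### 3.1 System Model

**Cameras and Losses.** There are $N\ge2$ cameras, $M\ge2$ models and $T$ rounds. The frame of camera $n$ in round $t$ has a loss vector $\ell_{n,t}\in[0,1]^M$. These vectors are arbitrary and fixed in advance. A loss may combine error and resource cost, and a "model" may be an entire edge-cloud cascade.

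**Audit Feedback.** In each round the scheduler serves every camera once, in an order it chooses. It commits to a model $m_{n,t}$ and incurs the loss $\ell_{n,t}(m_{n,t})$ without seeing it. It may then audit the frame, which reveals the vector $\ell_{n,t}$. The result is available to all later decisions. Theorems 1 and 2 use it only in later rounds.

**Policies.** A policy is a sequence $\pi\in[M]^T$, possibly generated from side information common to the cameras, such as the weather. A class $\Pi$ of policies describes the drift we want to follow. Let $\Pi_S$ be the class of sequences with at most $S$ switches, and let $\Pi_{\rm all}=[M]^T$.

A *learner of complexity $D$* for $\Pi$ outputs a distribution $x_t$ on $[M]$ in every round. It then receives either a vector $\rho_t\in[-1,1]^M$ or nothing. If $\mathcal R$ is the set of rounds with feedback, it must satisfy, for every input sequence,
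$$\sum_{t\in\mathcal R}\big(x_t\cdot\rho_t-\rho_t(\pi_t)\big)\le\sqrt{D|\mathcal R|}\qquad\text{for all }\pi\in\Pi.\tag{1}$$
For $\Pi_S$, Fixed Share [25] with the doubling trick has $D=O((S+1)\log(MT))$ and takes time $O(M)$ per round.

### 3.2 Problem Formulation

The average regret of camera $n$ against a policy $\pi$ is
$$R_n(\pi)=\frac1T\,\mathbb E\sum_{t=1}^T\big(\ell_{n,t}(m_{n,t})-\ell_{n,t}(\pi_t)\big).$$
Let $\omega$ be a known probability distribution on the cameras, uniform unless stated otherwise. The *group regret* is
$$\mathrm{Reg}_g=\max_{G_1,\dots,G_g}\ \max_{\pi^1,\dots,\pi^g\in\Pi}\ \sum_{j=1}^g\sum_{n\in G_j}\omega_nR_n(\pi^j),$$
where the first maximum is over partitions of the cameras, with empty parts allowed. We want $\mathrm{Reg}_g\le\varepsilon$ for a given $\varepsilon\in(0,1]$, using few audits and polynomial time. All audit counts are expectations.

## 4 Continual Learning of CrossAudit

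We describe the algorithm and then state its guarantees. Throughout, $\Lambda=\ln(4N)$ and $e_m$ is the $m$-th unit vector.

### 4.1 Algorithm Design

**Forecasts and Tests.** Cameras are served in batches. Each camera $n$ in a batch forms a forecast $p_n\in[0,1]^M$ of its loss vector. Let $m(p_n)$ be the first index minimizing $p_n$, and let $P$ be the list of all forecasts in the batch.

A *test* $\tau$ specifies, in each round, a vector $\tau(P)\in[-1,1]^M$. It may also depend on information available before the batch. Each camera has a fixed list of at most $4N$ tests and tries to prevent its forecast error from correlating positively with any of them. Every list contains the *decision test* $\tau(P)=e_{m(p_n)}$.

Camera $n$ is audited with probability $s_n/T$. Cameras that are not leaders are *followers* and have $s_n=s$, where $1\le s\le T$. The leaders and the remaining tests depend on the mode.

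**Tracking Mode.** Draw $k$ leaders independently from $\omega$, with repetitions allowed. Leaders have $s_n=s'$, where $s\le s'\le T$. All cameras form one batch. Every camera has the tests $p_j$ and $-p_j$ for all $j\in[N]$. Each leader $n$ also runs a copy of the learner, with output $x_{n,t}$, and has the test $-x_{n,t}$.

**Profiling Mode.** Make each camera a leader independently with probability $k/N$. Leaders have $s_n=T$. In each round they are served first, in index order, each as its own batch. A leader has the test $\bar r_{j,t}$, defined in Algorithm 1, for every earlier leader $j$. The followers then form one batch. Each follower has the test $\ell_{j,t}$ for every leader $j$ and the test $-p_j$ for every follower $j$.

> **Algorithm 1: Serving a batch in round $t$**
>
> Let $J=\lceil s\rceil$. Camera $n$ keeps a distribution $w_n$ on its tests, uniform before round 1.
>
> 1. Set $p_n^1=(\frac12,\dots,\frac12)$ for every camera in the batch.
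> 2. For $i=1,\dots,J$, and for all cameras in the batch simultaneously, compute $z_n^i=\sum_\tau w_n(\tau)\,\tau(P^i)$. Let $p_n^{i+1}$ be the projection of $p_n^i+z_n^i/(2\sqrt J)$ onto $[0,1]^M$.
> 3. For each camera, draw $i$ uniformly from $[J]$ and commit to the model $m(p_n^i)$.
> 4. Audit camera $n$ with probability $s_n/T$, using a fresh coin. If it is audited, compute
> $$r_{n,t}^i=\ell_{n,t}-p_n^i,\qquad \bar r_{n,t}=\frac1J\sum_{i=1}^J r_{n,t}^i,\qquad \phi_{n,t}(\tau)=\frac1J\sum_{i=1}^J\tau(P^i)\cdot r_{n,t}^i .$$
> Multiply each $w_n(\tau)$ by $\exp\big(\sqrt{2\Lambda/s_n}\,\phi_{n,t}(\tau)/M\big)$ and normalize.
> 5. In tracking mode, give $\bar r_{n,t}$ to the learner of each audited leader.

A round takes $O(N^2Ms)$ arithmetic operations and at most one learner step per leader.

### 4.2 Performance Analysis

**Theorem 1 (Additive Audit Cost).** *Suppose $\Pi$ has a learner of complexity $D$. Tracking mode uses at most $Ns+k(s'-s)$ audits. For every set $C$ of cameras with $\omega(C)>0$ and every $\pi\in\Pi$,*
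$$\sum_{n\in C}\frac{\omega_n}{\omega(C)}R_n(\pi)\le\sqrt{\frac{M}{2k\,\omega(C)}}+\sqrt{\frac D{s'}}+6\Big(\frac{M^2\Lambda}{s}\Big)^{1/4}.\tag{2}$$
*Consequently, if $T\ge9D/\varepsilon^2$, a polynomial-time scheduler with access to the learner achieves $\mathrm{Reg}_g\le\varepsilon$ with a number of audits at most*
$$O\Big(\frac{gMD+NM^2\log N}{\varepsilon^4}\Big).\tag{3}$$

**Remark.** For $\Pi_S$, with $M$ and $\varepsilon$ fixed, (3) is $\tilde O(g(S+1)+N)$. Each follower is audited $O(\log N)$ times in total, however many groups and switches there are.

**Proof Sketch.** Let $B$ be the sample of leaders that fall in $C$, and let subscripts denote averages. Write $r=\ell-p$ for the forecast errors. Then
$$r_C-r_B=(p_B-p_C)-(\ell_B-\ell_C).$$
The pairwise tests make the left side nearly orthogonal to $p_B-p_C$. Random sampling makes $\ell_B-\ell_C$ small. Hence $r_C$ is close to $r_B$. The leaders' learners control the correlation of $r_B$ with every policy, so the same holds for $r_C$. Appendix A gives the proof.

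An average can hide a camera that is served badly. The next theorem removes this weakness whenever the accuracy targets are feasible.

**Theorem 2 (Every Camera).** *Let time consist of $K\ge5\ln N/\varepsilon^2$ epochs, each of $T\ge9D/\varepsilon^2$ rounds, where $\Pi$ has a learner of complexity $D$. Let $\alpha_1,\dots,\alpha_N\in[0,1]$ be known targets. Suppose that in each epoch some partition into $g$ groups, with one policy from $\Pi$ per group, gives every camera $n$ average loss at most $\alpha_n$. Then a polynomial-time scheduler with access to the learner, using the number of audits in (3) per epoch, satisfies*
$$\mathbb E\max_{n}\big(\text{average loss of camera $n$ over all epochs}-\alpha_n\big)\le2\varepsilon .$$

When the best model may change in every round, a camera's own past is useless and Theorem 1 gives nothing. Profiling mode covers this case.

**Theorem 3 (Unrestricted Drift).** *For $0<k\le N$ and $1\le s\le T$, profiling mode uses at most $kT+Ns$ audits. For every nonempty set $C$ of cameras and every $\pi\in\Pi_{\rm all}$,*
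$$\frac1{|C|}\sum_{n\in C}R_n(\pi)\le2\sqrt{\frac{MN}{k|C|}}+4\Big(\frac{M^2\Lambda}{s}\Big)^{1/4}.\tag{4}$$
*Hence, for all $g$ at once,*
$$\mathrm{Reg}_g\le2\sqrt{\frac{Mg}k}+4\Big(\frac{M^2\Lambda}s\Big)^{1/4}.$$
*In particular, if $N\ge16Mg/\varepsilon^2$ and $T\ge8^4M^2\Lambda/\varepsilon^4$, then $O(gMT/\varepsilon^2+NM^2\log N/\varepsilon^4)$ audits give $\mathrm{Reg}_g\le\varepsilon$.*

Theorems 2 and 3 are proved in Appendix B.

## 5 Performance Evaluation

Our evaluation is theoretical. We compare CrossAudit with two lower bounds and with earlier methods.

### 5.1 Limits on Audits

**Theorem 4.** *Let $g\ge2$ divide $N$, let $S+1$ divide $T$, and let $\varepsilon\le1/8$. Suppose a scheduler has $\mathrm{Reg}_g\le\varepsilon$ for $\Pi_S$ and uses at most $Q$ audits on every loss array with $M=2$. Then*
$$Q\ge\frac{\max\{g(S+1),\,N\}}{96\,\varepsilon^2}.$$

Taking $S=T-1$ shows that the term $gT/\varepsilon^2$ in Theorem 3 is optimal for fixed $M$. The proof is in Appendix C.

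### 5.2 Limits on Computation

Label-efficient exponential weights [5], run over all groupings and policies with $Q\le NT$ audits, gives
$$\mathrm{Reg}_g=O\Big(\sqrt{(N\ln g+g\ln|\Pi|)/Q}\Big).$$
For $\Pi_{\rm all}$ with every frame audited, this is $O(\sqrt{g\ln M/N}+\sqrt{\ln g/T})$. Theorem 3 has $T^{-1/4}$ in place of $T^{-1/2}$. We show that this loss is necessary in polynomial time, under the following conjecture of Brennan and Bresler [26].

**Bipartite Planted Clique Conjecture.** Let $n_1$ and $n_2$ be polynomially related, and let $\kappa_1=o(\sqrt{n_1})$ and $\kappa_2=o(\sqrt{n_2})$. A *null* input is a uniformly random $n_1\times n_2$ binary matrix. A *planted* input is obtained from a null input by choosing $\kappa_1$ rows and $\kappa_2$ columns uniformly and setting their intersection to ones. Every randomized polynomial-time test distinguishes the two with advantage $o(1)$.

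**Theorem 5 (The Exponent $1/4$).** *Assume the conjecture. Fix $A,c>0$, $\delta\in(0,1/4)$ and a polynomial-time computable $M=M(T)$ with $2\le M\le T$. No polynomial-time scheduler, even one that knows $g$ and audits every frame, guarantees for $\Pi_{\rm all}$ and all $N,T,g$ that*
$$\mathrm{Reg}_g\le T^A(g/N)^c+(\ln N)^A\,M^{1/4}\,T^{-1/4-\delta}.\tag{5}$$

**Remark.** With $M=2$, this rules out any larger exponent of $1/s$ in Theorem 3, since one may take $k=N$ and $s=T$. With $M=T$, it shows that the dependence on $M$ in that term cannot be made polylogarithmic. The proof is in Appendix D.

### 5.3 Benchmarking against State-of-the-Art

The table takes $M=2$ and omits logarithms. Rows for earlier methods show what their regret bounds give after random subsampling. Rows for CrossAudit carry the size conditions of Theorems 1 and 3.

| Method | Policies | Audits | Time |
|---|---|---|---|
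| One learner per camera [5] | complexity $D$ | $ND/\varepsilon^2$ | polynomial |
| Enumerating policies [8, 9] | finite $\Pi$ | $(g\log\lvert\Pi\rvert+N)/\varepsilon^2$ | at least $\lvert\Pi\rvert$ |
| **Tracking mode** | complexity $D$ | $(gD+N)/\varepsilon^4$ | polynomial |
| Matrix relaxations [9, 10] | $\Pi_{\rm all}$ | $g(T+N)/\varepsilon^2$ | polynomial |
| **Profiling mode** | $\Pi_{\rm all}$ | $gT/\varepsilon^2+N/\varepsilon^4$ | polynomial |
| Lower bound | $\Pi_{\rm all}$ | $(gT+N)/\varepsilon^2$ | any |

Profiling mode improves on matrix relaxations when $N\gg T$ and $g\gg\varepsilon^{-2}$. Tracking mode needs no matrix or kernel representation of the policy class.

## 6 Conclusion

A polynomial-time scheduler can match the best camera grouping in hindsight, under drift, at a per-camera audit cost that is independent of the number of groups and the amount of drift. It does so by testing forecasts against each other, and it never recovers the groups.

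Three questions remain open. The per-camera term has $M^{1/2}$ in our upper bound and $M^{1/4}$ in our conditional lower bound. Theorem 5 concerns the case $s=T$, so followers might need fewer audits when the horizon is much longer. Finally, we have not shown that the factor $\varepsilon^{-4}$ is necessary in tracking mode.

# Appendix

## A Proof of Theorem 1

We use the standard bound for exponential weights [27, Theorem 2.2]. With $d$ experts, rate $\eta>0$ and $t$ gain vectors in $[-1,1]^d$, the total gain of any expert exceeds the total weighted gain by at most
$$\frac{\ln d}{\eta}+\frac{\eta t}{2}.\tag{6}$$

Condition on the draw of the leaders, and write $\mathbb E'$ and $R_n'(\pi)$ for the conditional expectation and regret. For random arrays $a=(a_t^i)$ and $b=(b_t^i)$ of vectors in $\mathbb R^M$, define
$$\langle a,b\rangle=\mathbb E'\,\frac1{TJ}\sum_{t=1}^T\sum_{i=1}^Ja_t^i\cdot b_t^i,\qquad\|a\|^2=\langle a,a\rangle .$$
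An array without an index $i$ is constant in $i$. The arrays $\ell_n$, $p_n$ and $r_n=\ell_n-p_n$, and the scores $\phi_{n,t}$, are defined in every round, whether or not it is audited. We identify a test with the array of its values $\tau(P^i)$. The array $e_\pi=(e_{\pi_t})$ has norm one. Put
$$\Delta=2M\sqrt{\Lambda/s}.$$
We may assume $\Delta\le1$, since otherwise (2) and (4) are trivial. The next two lemmas apply to both modes.

**Lemma 1.** *Every test $\tau$ of camera $n$ satisfies $\langle\tau,r_n\rangle\le\Delta$. Moreover, for every $\pi\in[M]^T$,*
$$R_n'(\pi)\le\Delta-\langle e_\pi,r_n\rangle.\tag{7}$$

*Proof.* Fix a round and let $\xi=1/(2\sqrt J)$. Projection onto the cube does not increase the distance to $\ell_{n,t}$, so
$$\|\ell_{n,t}-p_n^{i+1}\|_2^2\le\|\ell_{n,t}-p_n^{i}\|_2^2-2\xi\,z_n^i\cdot r_{n,t}^i+\xi^2M .$$
Sum over $i$ and use $\|\ell_{n,t}-p_n^1\|_2^2\le M/4$. With $w_{n,t}$ denoting the weights at the start of the round, we obtain
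$$\sum_\tau w_{n,t}(\tau)\phi_{n,t}(\tau)=\frac1J\sum_iz_n^i\cdot r_{n,t}^i\le\frac M{8\xi J}+\frac{\xi M}2=\frac M{2\sqrt J}.\tag{8}$$

Now apply (6) to the audited rounds, with gains $\phi_{n,t}/M$ and rate $\eta=\sqrt{2\Lambda/s_n}$. The audit coin of a round is independent of that round's weights and scores. Taking expectations gives
$$\frac{s_n}T\,\mathbb E'\sum_t\Big(\phi_{n,t}(\tau)-\sum_{\tau'}w_{n,t}(\tau')\phi_{n,t}(\tau')\Big)\le M\Big(\frac\Lambda\eta+\frac{\eta s_n}2\Big)=M\sqrt{2\Lambda s_n}.$$
Together with (8) and $s_n,J\ge s$, this yields
$$\langle\tau,r_n\rangle\le M\sqrt{2\Lambda/s}+\frac{M}{2\sqrt s}\le\Delta.$$

For (7), note that $m=m(p_n^i)$ minimizes $p_n^i$. Hence
$$\ell_{n,t}(m)-\ell_{n,t}(\pi_t)\le r_{n,t}^i(m)-r_{n,t}^i(\pi_t).$$
Average this inequality and apply the first claim to the decision test. ∎

**Lemma 2.** *Let $\nu$ be a distribution on a set $C$ of cameras, and let $\ell_C=\sum_n\nu_n\ell_n$. Let $b$ be binomial with mean $\bar b>0$. Given $b$, let $B$ be a sample of size $b$, drawn either independently from $\nu$ or, if $\nu$ is uniform, without replacement. Let $\ell_B$ be the sample average. Put $\sigma=\|\ell_B-\ell_C\|$ if $b\ge1$, and $\sigma=1$ if $b=0$. Then $\mathbb E\sigma\le\sqrt{M/(2\bar b)}$.*

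*Proof.* The losses do not depend on the sample. Given $b\ge1$, each coordinate of $\ell_B$ is unbiased and has variance at most $1/(4b)$. Thus
$$\mathbb E[\sigma^2\mid b]\le\frac M{4b}\le\frac M{2(b+1)}.$$
The final bound also holds for $b=0$, because $M\ge2$. A binomial variable satisfies $\mathbb E[1/(b+1)]\le1/\bar b$. Jensen's inequality completes the proof. ∎

We will also use the following fact for nonnegative numbers:
$$x^2\le a^2+xy\quad\Longrightarrow\quad x\le a+y.\tag{9}$$

*Proof of Theorem 1.* Fix $C$ and $\pi\in\Pi$. Let $B$ be the multiset of leader draws that fall in $C$. A subscript $C$ denotes the $\omega$-weighted average over $C$, and a subscript $B$ denotes the average over $B$ with multiplicity. Suppose first that $B$ is nonempty.

*Step 1: the leaders.* For a leader $n$, apply (1) with $\rho_t=\bar r_{n,t}$ and take expectations over the audit coins. This gives
$$s'\langle x_n-e_\pi,r_n\rangle\le\mathbb E'\sqrt{D|\mathcal R|}\le\sqrt{Ds'}.$$
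The test $-x_n$ gives $-\langle x_n,r_n\rangle\le\Delta$. Combining the two and averaging over $B$,
$$-\langle e_\pi,r_B\rangle\le\Delta+\sqrt{D/s'}.\tag{10}$$

*Step 2: transfer to $C$.* Let $u=r_C-r_B$, so that $u=(p_B-p_C)-(\ell_B-\ell_C)$. We have
$$\langle u,p_B-p_C\rangle=\langle r_C,p_B\rangle+\langle r_C,-p_C\rangle+\langle r_B,-p_B\rangle+\langle r_B,p_C\rangle .$$
Each term is a convex combination of quantities $\langle r_n,\pm p_j\rangle$, with coefficients that are fixed once the leaders are drawn. By Lemma 1, the sum is at most $4\Delta$. The Cauchy–Schwarz inequality gives $\|u\|^2\le4\Delta+\|u\|\sigma$, with $\sigma$ as in Lemma 2. By (9),
$$\|u\|\le2\sqrt\Delta+\sigma.\tag{11}$$

*Step 3: the regret.* By (7), (10), (11) and $\Delta\le1$,
$$\sum_{n\in C}\frac{\omega_n}{\omega(C)}R_n'(\pi)\le\Delta-\langle e_\pi,r_B\rangle+\|u\|\le4\sqrt\Delta+\sqrt{D/s'}+\sigma .$$
The outer inequality also holds if $B$ is empty, since then $\sigma=1$. Average over the leaders and apply Lemma 2 with $\bar b=k\,\omega(C)$. Since $4\sqrt2\le6$, this proves (2). The audit count follows because there are at most $k$ distinct leaders.

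*Step 4: parameters.* Multiply (2) by $\omega(C)$ and sum over the parts of a partition. Since $\sum_j\sqrt{\omega(G_j)}\le\sqrt g$,
$$\mathrm{Reg}_g\le\sqrt{\frac{Mg}{2k}}+\sqrt{\frac D{s'}}+6\Big(\frac{M^2\Lambda}s\Big)^{1/4}.$$
Choose $k=\lceil5Mg/\varepsilon^2\rceil$, $s=18^4M^2\Lambda/\varepsilon^4$ and $s'=\max\{s,9D/\varepsilon^2\}$. If $s\le T$, each term is at most $\varepsilon/3$ and the audit count is (3). If $s>T$, audit every frame and run one learner per camera on its own losses. This uses $NT<Ns$ audits and has regret at most $\sqrt{D/T}\le\varepsilon$. ∎

## B Proofs of Theorems 2 and 3

*Proof of Theorem 2.* In epoch $j$, run a fresh copy of the scheduler of Theorem 1 with a distribution $\omega^j$ determined by earlier epochs. Let $a_{n,j}$ be the realized average loss of camera $n$ in that epoch.

For each camera, also audit one independent uniformly random round of the epoch, without passing the result to that copy. Let $\hat a_{n,j}$ be the loss incurred in that round. Given the run of the epoch, its mean is $a_{n,j}$.

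Choose $\omega^j$ by exponential weights with gains $\hat a_{n,j}-\alpha_n$ and rate $\sqrt{2\ln N/K}$. By (6),
$$\max_n\sum_j(\hat a_{n,j}-\alpha_n)\le\sum_j\sum_n\omega_n^j(\hat a_{n,j}-\alpha_n)+\sqrt{2K\ln N}.$$
Conditionally on earlier epochs, Theorem 1 and the feasibility assumption bound the expectation of each inner sum by $\varepsilon$.

For each $n$, the variables $a_{n,j}-\hat a_{n,j}$ are martingale differences, each conditionally confined to an interval of length one. Hoeffding's lemma and the usual maximal inequality give
$$\mathbb E\max_n\sum_j(a_{n,j}-\hat a_{n,j})\le\sqrt{K\ln N/2}.$$
Therefore
$$\mathbb E\max_n\frac1K\sum_j(a_{n,j}-\alpha_n)\le\varepsilon+\frac3{\sqrt2}\sqrt{\frac{\ln N}K}\le2\varepsilon .$$
The $N$ extra audits per epoch are absorbed in (3). ∎

*Proof of Theorem 3.* Fix $C$ and $\pi$. Let $B$ be the set of leaders in $C$, and let $F=C\setminus B$. Subscripts now denote uniform averages. Suppose first that $B$ is nonempty.

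*The leaders.* For leaders $j<n$, the test $\bar r_j$ is constant in $i$. Lemma 1 therefore gives $\langle\bar r_j,\bar r_n\rangle=\langle\bar r_j,r_n\rangle\le\Delta$. Expanding the square,
$$\Big\|\sum_{n\in B}\bar r_n\Big\|^2\le M|B|+\Delta|B|^2.\tag{12}$$

*The followers.* If $F$ is nonempty, write $r_F=(\ell_B-p_F)-(\ell_B-\ell_F)$. The followers' tests give $\langle r_F,\ell_B-p_F\rangle\le2\Delta$. Hence
$$\|r_F\|^2\le2\Delta+\|r_F\|\,\|\ell_B-\ell_F\|.$$
We also have the identity $|F|(\ell_B-\ell_F)=|C|(\ell_B-\ell_C)$. By (9),
$$\Big\|\sum_{n\in F}r_n\Big\|\le|F|\sqrt{2\Delta}+|C|\sigma.\tag{13}$$
This bound is trivial if $F$ is empty.

*The regret.* Sum (7) over $C$. For leaders, use $\langle e_\pi,r_n\rangle=\langle e_\pi,\bar r_n\rangle$. Then (12), (13) and $\Delta\le1$ give
$$\frac1{|C|}\sum_{n\in C}R_n'(\pi)\le(1+\sqrt2)\sqrt\Delta+\sqrt{M/|C|}+\sigma .$$
This also holds if $B$ is empty. Apply Lemma 2 with $\bar b=k|C|/N$. Since $k\le N$ and $(1+\sqrt2)\sqrt2\le4$, we obtain (4).

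Summing over a partition and using $\sum_j\sqrt{|G_j|}\le\sqrt{gN}$ gives the bound on $\mathrm{Reg}_g$. The expected number of leaders is $k$, which gives the audit count. For the last claim, take $k=16Mg/\varepsilon^2$ and $s=8^4M^2\Lambda/\varepsilon^4$. ∎

## C Proof of Theorem 4

Divide the $NT$ frames into $Z$ cells of equal size in one of two ways.

- Use $g$ equal groups of cameras and $S+1$ equal time intervals, so that $Z=g(S+1)$.
- Use one cell per camera, so that $Z=N$.

Give each cell an independent uniformly random preferred model, and let $\beta=4\varepsilon\le1/2$. On each frame independently, exactly one model has loss zero and the other has loss one. The preferred model has loss zero with probability $(1+\beta)/2$.

In both constructions, always using the preferred model is an allowed benchmark. The second construction needs only two groups with constant policies. The scheduler commits before auditing, so each use of the other model costs it $\beta$ in expectation.

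Fix a cell $z$ and the preferred models of all other cells. Let $Q_z$ count the audits in $z$. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of the transcript under the two choices for $z$, and let $d_z$ be their total variation distance. Averaged over these choices, each frame of $z$ receives the wrong model with probability at least $(1-d_z)/2$.

An audit in $z$ contributes relative entropy $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$, and other audits contribute none. The chain rule and Pinsker's inequality, averaged over the two directions, give
$$d_z^2\le\tfrac32\beta^2\cdot\tfrac12(\mathbb E_1Q_z+\mathbb E_2Q_z).$$
Average over the other preferred models and over the cells, and use Jensen's inequality. The regret guarantee then implies
$$\varepsilon\ge\frac\beta2\Big(1-\beta\sqrt{\frac{3Q}{2Z}}\Big).$$
With $\beta=4\varepsilon$, this rearranges to $Q\ge Z/(96\varepsilon^2)$. ∎

## D Proof of Theorem 5

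Suppose a scheduler satisfies (5). We construct a test with constant advantage for the bipartite planted clique problem.

**Parameters.** Let $T\to\infty$ through powers of two. Let $q$ be the least power of two with $q\ge T^{1/2+\delta}M^{-1/2}$. Then $1<q\le T$. Fix a positive integer $a$ with $ac\ge A+1$, and set
$$\kappa_1=T^a,\quad n_1=\kappa_1^3,\quad\kappa_2=T/q,\quad n_2=(M-1)T,\quad\mu=\frac1{\ln T},\quad\gamma=\frac\mu{\sqrt q}.$$
Since $\kappa_2\le T^{-\delta}\sqrt{MT}$, the conjecture applies to these parameters.

We will use $N=2n_1$ cameras and $g=\kappa_1^2+2$ groups. Then $g/N\le1/\kappa_1$, so the first term of (5) is at most $1/T$. Moreover,
$$\gamma\ge\frac{\mu}{\sqrt2}M^{1/4}T^{-1/4-\delta/2},\qquad\gamma^2T=\mu^2\kappa_2\ge\frac{T^{1/4}}{2\ln^2T}.\tag{14}$$
Hence (5) gives $\mathrm{Reg}_g=o(\gamma)$.

**Step 1: Gaussian entries.** Let $f$ be the standard normal density. Replace each entry 1 of the input by a draw from $\mathcal N(\mu,1)$. Replace each entry 0 by a draw from the density proportional to $(2f(x)-f(x-\mu))_+$. The latter can be sampled by rejection from $f$, with acceptance probability at least $1/2$.

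A uniform bit is mapped to a distribution whose total variation distance from $\mathcal N(0,1)$ is at most
$$\int\big(f(x-\mu)-2f(x)\big)_+\,dx\le\Pr\Big[\mathcal N(0,1)>\frac{\ln2}\mu-\frac\mu2\Big]=e^{-\Omega(\ln^2T)}.$$
There are polynomially many entries. At a total cost of $o(1)$ in acceptance probability, we may therefore treat them, given the planted sets, as independent normal variables of variance one. Their mean is $\mu$ on the planted block and zero elsewhere. Only signs are retained below, so polynomially many bits of precision suffice, at a further cost of $o(1)$.

**Step 2: spreading the signal over time.** Index the columns by $[\kappa_2]\times[q]\times[M-1]$. The coordinates specify a time block, a position within it, and a model.

For each row, block and model, multiply the corresponding $q$ entries by $H/\sqrt q$, where $H$ is the Sylvester–Hadamard matrix. This map is orthogonal, so the entries remain independent with variance one. Identify block and position with a round $t\in[T]$, and let $Y_{n,t}(m)$ be the sign of the resulting entry. Add a last model with $Y_{n,t}(M)=0$. Define the losses by $\ell_{n,t}(m)=(1-Y_{n,t}(m))/2$.

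Given the planted sets, all entries of $Y$ are independent, and those in unplanted rows have mean zero. The planted rows share a mean array $y_t(m)$. We claim that
$$\sum_t\max_m|y_t(m)|\le\gamma T,\qquad\mathbb E\sum_t\max_my_t(m)\ge\frac{\gamma T}{11},\tag{15}$$
where the expectation is over the planted columns.

For the first inequality, the sign of $\mathcal N(v,1)$ has mean at most $|v|$ in absolute value. Each of the $\kappa_2$ planted columns contributes $\pm\gamma$ to $q$ Gaussian means. The triangle inequality gives the bound $\kappa_2q\gamma=\gamma T$.

For the second, a block has $L=q(M-1)$ columns, and $n_2=\kappa_2L$. It contains exactly one planted column with probability
$$\prod_{j=1}^{\kappa_2-1}\Big(1-\frac{L-1}{n_2-j}\Big)\ge\Big(1-\frac1{\kappa_2}\Big)^{\kappa_2-1}\ge\frac1e .$$
At least half of the entries in each column of $H$ equal $+1$. In such a block, one model therefore has Gaussian mean $\gamma$ in at least half of the rounds. Its sign has mean at least $\gamma/2$ in those rounds, because $\gamma\le1$. In every other round, model $M$ has mean zero. Since $4e<11$, this proves (15).

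**Step 3: the test.** Generate $\kappa_1^2$ further planted groups of $\kappa_1$ rows each, by the same procedure. Give each its own independent uniform set of $\kappa_2$ planted columns. Append them to the $n_1$ input rows, and permute all $N$ rows uniformly.

Run the scheduler and record
$$W_n=\sum_tY_{n,t}(m_{n,t}).$$
Accept if some *input* row has $W_n\ge\gamma T/50$. The whole procedure takes polynomial time.

Given all planted sets and the permutation, $Y_{n,t}$ is independent of everything the scheduler has seen when it chooses $m_{n,t}$. Thus $W_n$ is the sum of the means of the chosen entries plus a martingale. Each increment of this martingale lies in an interval of length two and has conditional variance at most one.

**Null inputs.** All input rows have mean zero. By the Azuma–Hoeffding inequality and (14), the test accepts with probability at most $n_1\exp(-\gamma^2T/5000)=o(1)$.

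**Planted inputs.** There are now $\kappa_1^2+1$ planted groups, which contain more than half of the rows. Consider the benchmark in which each planted group uses its model of largest mean in every round, and the unplanted rows use model $M$. It has $g$ groups.

By (15), its expected total of $Y$ is at least $\gamma T/11$ per planted row. The scheduler has $\mathbb EW_n=0$ on unplanted rows, and its regret is $o(\gamma)$. Hence, for large $T$, its expected average of $W_n$ over the planted rows is at least $\gamma T/12$.

After the random permutation, the planted groups are exchangeable. The average $\overline W$ of $W_n$ over the group hidden in the input therefore satisfies $\mathbb E\overline W\ge\gamma T/12$. The first inequality of (15) and the martingale variance bound give $\mathbb E(\overline W-\gamma T)_+\le\sqrt T$, which is $o(\gamma T)$ by (14). Consequently,
$$\frac{\gamma T}{12}\le\frac{\gamma T}{50}+\gamma T\,\Pr\Big[\overline W\ge\frac{\gamma T}{50}\Big]+o(\gamma T).$$
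The probability on the right is at least $1/20$ for large $T$, and on that event the test accepts. The test thus has advantage at least $1/20-o(1)$, contradicting the conjecture. ∎
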